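# How Small Can Latent Representation Error Be? Sharp Limits for Smooth Encoders in World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation analyses of world models assume that the encoder has bounded derivatives and that its error can be made arbitrarily small. We determine when these two requirements are compatible. In the setting of Fang, Du, Wang and Zhang, the encoder maps a $d$-dimensional state manifold to a $d$-dimensional latent ball, and its error is the Wasserstein distance from the encoded law to the latent prior. We first classify the state manifolds that admit a differentiable encoder with zero error. For example, a three-dimensional ball with one cavity admits none, while a ball with two cavities admits a smooth one. We then fix a Jacobian bound and let the Hessian bound $H$ grow. The optimal error is $\Theta(H^{-2})$ on every closed or non-orientable manifold. It is $\Theta(H^{-3})$ on every manifold that satisfies the assumptions of Fang et al., has connected boundary, and is not homeomorphic to a ball. These exponents do not depend on the dimension. The lower bounds hold for every architecture and allow many-to-one encoders.

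## 1 Introduction

A world model compresses observations into latent states and trains a policy on rollouts of those states [2]. Fang et al. [1] model the encoder's error as a perturbation of size $\varepsilon$ in a stochastic differential equation. They expand the loss as $\varepsilon\to0$, assuming bounded derivatives up to third order.

Their justification for this limit is an approximation theorem [1, Theorem A.6]. Its proof uses an *oracle encoder*, a differentiable map that carries the state law exactly to the latent prior [1, Proposition A.7]. If such a map always existed, accuracy would cost nothing in smoothness.

We show that it often does not exist, and we compute the cost. Table 1 gives examples.

| State manifold | Least error with Hessian at most $H$ |
|---|---|
| Sphere, torus, Möbius band | $\Theta(H^{-2})$ |
| Solid torus; two-dimensional torus with one hole | $\Theta(H^{-3})$ |
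| Three-dimensional ball with one cavity | positive, and $O(H^{-3})$ |
| Annulus; three-dimensional ball with two cavities | $0$ for large $H$ |

*Table 1: Optimal latent representation error under a fixed, sufficiently large Jacobian bound.*

The difficulty is that matching distributions does not require injectivity. An encoder can cover the latent ball with many overlapping sheets, and a density jump at the edge of one sheet can be cancelled by another sheet. Our contributions are as follows.

- *Classification of exact encoders:* We give a necessary and sufficient condition, in every dimension $d\ge2$, for a $C^1$ oracle encoder to exist. Whenever one exists, a $C^\infty$ one does.
- *Lower bounds on the error:* On closed and non-orientable manifolds the error is at least of order $H^{-2}$. On manifolds with connected boundary, other than topological balls, it is at least of order $H^{-3}$.
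- *Matching constructions:* We attain $H^{-2}$ on every compact manifold, and $H^{-3}$ under the assumptions of [1].

**Notation.** We write $|A|$ for volume, $B(x,r)$ for an open ball, and $A^\delta$ for the $\delta$-neighborhood of $A\subset\mathbb R^d$. For a map $g$, we put $J_g=|\det Dg|$. An *immersion* is a map between $d$-manifolds with $J_g>0$ everywhere. Differentiability is understood up to the boundary. A *closed* manifold is compact and has no boundary. The positive constants $c,C$ may change between lines and never depend on $H$.

## 2 Related Work

**Oracle maps in representation learning.** Statistical analyses often assume an exact smooth generator [3] or encoder [4]. Dahal et al. [5] construct a piecewise Hölder generator on a general manifold. The closest statement to ours is [1, Proposition A.7], which asserts that a differentiable exact transport exists. Its proof treats a local diffeomorphism as a covering map, and this step fails for manifolds with boundary. Theorem 3.3 gives the correct condition for encoders.

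**Topological limits of autoencoders and flows.** Batson et al. [6] and Kvalheim and Sontag [7] study obstructions to reconstruction. Cornish et al. [8] show that the bi-Lipschitz constants of invertible models must diverge when the supports differ in topology. Salmona et al. [9] bound from below the Lipschitz constant needed to produce separated modes. These arguments use injectivity or a multimodal target, and neither is available here. To our knowledge, the classification and the two sharp exponents below are new.

**Measure-preserving maps.** Moser's theorem and its extensions [10–12] transport densities between diffeomorphic manifolds. Continuous, piecewise linear and bi-Lipschitz constructions appear in [13–15]. We use Moser's theorem throughout. Our folding map uses the vertex coloring familiar from Alexander's construction of branched coverings [16]. The last step of our cubic lower bound adapts the classical method of inverting a map by lifting segments, as in John [17].

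## 3 Latent Representation Error under Derivative Bounds: A Topological Approach

We use the latent representation problem of [1, Appendix A], with smooth data.

**Assumption 3.1.** The state manifold $\mathcal M$ is a compact, connected, smooth Riemannian manifold of dimension $d\ge2$, possibly with boundary. The latent space $\mathcal Z$ is the closed unit ball of $\mathbb R^d$. The probability measures $Q$ on $\mathcal M$ and $P$ on $\mathcal Z$ have smooth, strictly positive densities.

Assumption 3.1 is always in force. The next one is [1, Assumption A.5], and we use it only where stated.

**Assumption 3.2.** There is an immersion $\mathcal M\to\mathcal Z$.

Let $\mathcal G(L,H)$ be the set of $C^2$ maps $g:\mathcal M\to\mathcal Z$ with $\|Dg\|\le L$ and $\|\nabla^2g\|\le H$ everywhere, in operator norm. For $L,H\ge1$, the optimal error is
$$
\mathcal E(L,H)=\inf_{g\in\mathcal G(L,H)}W_1(g_\#Q,P).
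$$
An encoder is *exact* if $g_\#Q=P$. Constants below may depend on $\mathcal M,Q,P$ and $L$.

### 3.1 The Case with Zero Error

Recall that a manifold is parallelizable if its tangent bundle is trivial. Call $\mathcal M$ *encodable* if one of the following holds:

1. $\mathcal M$ is diffeomorphic to $\mathcal Z$.
2. $d=2$, and $\mathcal M$ is orientable with at least two boundary components.
3. $d\ge3$, and $\mathcal M$ is parallelizable with at least three boundary components, at least two of which are diffeomorphic to $S^{d-1}$.

**Theorem 3.3 (Classification of Exact Encoders).** *If $\mathcal M$ is encodable, it has an exact $C^\infty$ encoder. Otherwise it has no exact $C^1$ encoder, and $\mathcal E(L,H)>0$ for all finite $L,H$.*

The proof is in Appendices C and D. An exact encoder sends each boundary component either onto the latent sphere or entirely into the open ball. If the second kind occurs, the sphere must be covered at least twice. For $d\ge3$ this takes two spherical components, whereas for $d=2$ one circle can wind several times.

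### 3.2 The Case with Non-Zero Error

**Theorem 3.4 (Quadratic Rate).** *There is $L_0$ such that $\mathcal E(L,H)\le CH^{-2}$ for all $L\ge L_0$ and $H\ge1$. If $\mathcal M$ is closed or non-orientable, then for every $L$ and all $H\ge1$,*
$$\mathcal E(L,H)\ge cH^{-2}.$$

**Theorem 3.5 (Cubic Rate).** *Under Assumption 3.2, there is $L_0$ such that $\mathcal E(L,H)\le CH^{-3}$ for all $L\ge L_0$ and $H\ge1$. With or without that assumption, if $\partial\mathcal M$ is nonempty and connected and $\mathcal M$ is not homeomorphic to $\mathcal Z$, then for every $L$ and all $H\ge1$,*
$$\mathcal E(L,H)\ge cH^{-3}.$$

The lower bounds are proved in Appendix B and the upper bounds in Appendix D.

The exponents have a geometric meaning. Smoothing a singularity of codimension $k$ at scale $1/H$ moves mass of order $H^{-k}$ through a distance of order $H^{-1}$. Theorem 3.4 corresponds to a fold, where $k=1$. Theorem 3.5 corresponds to a corner, where $k=2$.

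## 4 Consequences for World Models

The lower bounds immediately give the following.

**Corollary 4.1 (Hessian Growth).** *Let a $C^2$ encoder have Jacobian norm at most $L$ and sufficiently small error $\varepsilon$. Its Hessian norm is at least $c\,\varepsilon^{-1/2}$ under the hypotheses of the lower bound in Theorem 3.4, and at least $c\,\varepsilon^{-1/3}$ under those in Theorem 3.5.*

On these manifolds, a better choice of network cannot send $\varepsilon$ to zero while keeping derivative bounds fixed. Monitoring the Jacobian would not reveal this, since every $\mathcal M$ has an exact Lipschitz encoder (Appendix D.3).

As an example, a mechanism with $n$ revolute joints and bounded velocity has state manifold $\mathbb T^n\times \overline B{}^n$, which satisfies Assumption 3.2. For $n=1$ it has an exact smooth encoder. For every $n\ge2$ its optimal error is $\Theta(H^{-3})$. Thus [1, Proposition A.7] fails even under all the assumptions of that appendix.

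For surfaces, the three theorems cover every case.

**Corollary 4.2 (Surfaces).** *Let $d=2$ and fix a large $L$. As $H\to\infty$, the error $\mathcal E(L,H)$ is:*

- *$\Theta(H^{-2})$ if $\mathcal M$ is closed or non-orientable;*
- *$\Theta(H^{-3})$ if $\mathcal M$ is orientable, of positive genus, with one boundary circle;*
- *eventually zero otherwise.*

These results concern the static encoder of [1, Appendix A]. They do not contradict the expansions in [1] as statements about a given stochastic equation. They also do not rule out approximation by ReLU networks, which have no Hessian bound.

## 5 Conclusion

We classified the state manifolds on which latent representation error can vanish under fixed derivative bounds, and found the sharp rate on two broad families where it cannot. The classification is complete in every dimension $d\ge2$, and the rates are complete for surfaces.

For $d\ge3$, we have not determined the rate on the remaining non-encodable manifolds. These are orientable and have nonempty boundary, and each has disconnected boundary, is non-parallelizable, or is an exotic ball, should one exist. Stochastic encoders are a further open direction.

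---

# Supplementary Materials

- Appendix A collects standard tools and two inequalities.
- Appendix B proves the lower bounds.
- Appendix C proves the obstruction to exact encoders.
- Appendix D constructs the encoders.

## A Preliminaries

We use the following published results.

- **Moser's theorem** [12]. On a compact connected manifold, possibly with corners, two smooth positive densities of equal mass are related by a diffeomorphism.
- **Hirsch's theorem** [18]. A compact connected parallelizable $d$-manifold with nonempty boundary immerses in $\mathbb R^d$.
- **The disc theorem** [19]. Two embeddings of a closed $d$-disc in the interior of a connected $d$-manifold differ by a compactly supported diffeomorphism, after possibly reflecting one of them. The same holds for half-discs based on the same boundary component.

We also use boundary connected sums, written $\natural$, straightening of corners [19], and smooth triangulations [20]. Taking a boundary connected sum with a ball preserves the diffeomorphism type.

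**Normalization.** Apply Moser's theorem to $\mathcal Z$ and rescale the metric of $\mathcal M$ conformally. We may then assume that $P,Q$ are normalized volumes and that $|\mathcal M|=|\mathcal Z|$. This changes $L$ and $W_1$ by bounded factors, and replaces $H$ by at most $C(H+L^2)$. Put
$$
\mathsf w(g)=\sup_{\operatorname{Lip}\varphi\le1}\Big|\int_{\mathcal M}\varphi\circ g-\int_{\mathcal Z}\varphi\Big|=|\mathcal Z|\,W_1(g_\#Q,P),\qquad h=1/H.
$$
Since $\mathcal E$ is bounded and nonincreasing in $H$, it suffices to treat large $H$.

**Two inequalities.** Testing with $(\delta-\operatorname{dist}(\cdot,A))_+$ gives
$$
|g^{-1}(A)|\le|A^\delta|+\mathsf w(g)/\delta. \tag{1}
$$
Next, let $u$ be a Lipschitz function on a fixed compact connected manifold, and let $a<b$. The $L^1$ Poincaré inequality, applied to the truncation of $u$ to $[a,b]$, gives
$$
(b-a)\min\big(|\{u\le a\}|,|\{u\ge b\}|\big)\le C\operatorname{Lip}(u)\,|\{a<u<b\}|. \tag{2}
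$$

## B Lower Bounds on Latent Representation Error

We first show that a small Jacobian determinant forces a definite amount of error.

**Lemma B.1.** *For each $L$ there is $0<\eta\le1/(2L+2)$ such that the following holds for large $H$. If $g\in\mathcal G(L,H)$, $J_g(x)<\eta$ and $r=\eta h$, then*
$$
\big|g(B(x,r))^{\eta r}\big|\le\tfrac12|B(x,r/2)|. \tag{3}
$$
*Moreover, every $g\in\mathcal G(L,H)$ satisfies $|\{J_g<\eta\}|\le CH\,\mathsf w(g)$.*

*Proof.* Use a fixed finite atlas of balls and half-balls. In a chart, the singular values of $Dg(x)$ satisfy $s_i\le C$ and $\prod_i s_i\le C\eta$. By Taylor's formula, $g(B(x,r))$ lies within $CHr^2=C\eta r$ of an ellipsoid with semi-axes $Cs_ir$. The left side of (3) is therefore at most
$$
Cr^d\prod_i(s_i+\eta)\le C\eta r^d,
$$
with $C$ independent of $\eta$. Since $|B(x,r/2)|\ge cr^d$, a small $\eta$ gives (3).

Take a maximal $r$-separated set $\{x_i\}$ in $\{J_g<\eta\}$, and let $S=\bigcup_iB(x_i,r)$. This set contains $\{J_g<\eta\}$. The balls $B(x_i,r/2)$ are disjoint, so (3) gives $|g(S)^{\eta r}|\le|S|/2$. By (1), $|S|\le|S|/2+\mathsf w(g)/(\eta^2h)$. ∎

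### B.1 Proof of the lower bound in Theorem 3.4

If $\mathcal M$ is closed and orientable, put $X=\mathcal M$. If it is non-orientable, let $X$ be its orientation double cover, which is connected.

The signed Jacobian $j$ of $g$ on $X$ has integral zero. This follows from Stokes' theorem in the first case and from the deck transformation in the second. Also $|j|\le L^d$ and $\operatorname{Lip}(j)\le CH$.

We claim that $|\{|j|<\eta\}|\ge ch$. This is clear if that set has at least half the volume of $X$. Otherwise, after a change of orientation, $|\{j\ge\eta\}|\ge|X|/4$. Since the integral vanishes, $|\{j\le0\}|\ge\eta|X|/(4L^d)$. Inequality (2) with $a=0$ and $b=\eta$ proves the claim.

Lemma B.1 now gives $\mathsf w(g)\ge ch^2$. ∎

### B.2 Proof of the lower bound in Theorem 3.5

Suppose that $\partial\mathcal M$ is nonempty and connected, and that there is a sequence $g\in\mathcal G(L,H)$ with $h\to0$ and $\mathsf w(g)=o(h^3)$. We suppress the index and discard initial terms when needed.

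A subsequence converges uniformly to an exact Lipschitz encoder $g_\infty$. Its image is compact and has full measure, so it is onto. We will prove that it is injective, and hence that $\mathcal M$ is homeomorphic to $\mathcal Z$.

*Step 1: Removing a small set of bad points.* Choose positive numbers $\beta\to0$ with $\mathsf w(g)/\beta=o(h^3)$. Call $y\in\mathcal Z$ *good* if
$$
\Big|\int_{\mathcal M}\varphi\circ g-\int_{\mathcal Z}\varphi\Big|\le\beta h^{d+1}
$$
for every 1-Lipschitz $\varphi$ that vanishes outside $B(y,h)$. Let $Y$ be the set of all other points of $\mathcal Z$.

A signed sum of such test functions on disjoint balls is 1-Lipschitz. Hence a $2h$-separated subset of $Y$ has at most $\mathsf w(g)/(\beta h^{d+1})=o(h^{2-d})$ points. With (1), this gives, for every fixed $C$,
$$
|Y^{Ch}|=o(h^2),\qquad |g^{-1}(Y^{Ch})|=o(h^2). \tag{4}
$$

If $J_g(x)<\eta$, then by (3) the test function $(\eta r-\operatorname{dist}(\cdot,g(B(x,r))))_+$ has discrepancy at least $ch^{d+1}$. It vanishes outside $B(g(x),h/2)$. Since $\beta\to0$, we conclude that
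$$
\|Dg(x)^{-1}\|\le K:=L^{d-1}/\eta\quad\text{whenever $g(x)$ is within $h/2$ of a good point.} \tag{5}
$$

*Step 2: A forbidden distance from the latent sphere.* Put $u=1-|g|$. We claim that, for a sufficiently small fixed $\kappa\in(0,1/4)$,
$$
x\in\partial\mathcal M,\quad \kappa h\le u(x)\le2\kappa h\quad\Longrightarrow\quad g(x)\in Y. \tag{6}
$$
Constants in this step do not depend on $\kappa$.

Suppose instead that $y=g(x)$ is good. Write $t=u(x)$, $\nu=-y/|y|$ and $\Omega=g^{-1}(B(y,t))$. By (5), the vector field $\xi=Dg^{-1}\nu$ is defined on $\Omega$, with $|\xi|\le K$ and $|\nabla\xi|\le CH$.

The function $v=1+\langle g,\nu\rangle$ is nonnegative on $\mathcal M$. On $\Omega$ it satisfies $v\le2t$ and $\langle\xi,\nabla v\rangle=1$.

At a point of $\Omega\cap\partial\mathcal M$, let $n$ be the inward unit normal. Apply Taylor's formula with step $\sqrt\kappa\,h$, along boundary geodesics and along the normal geodesic. Since $v\ge0$, we obtain
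$$
|\nabla_{\partial\mathcal M}v|\le C\sqrt\kappa,\qquad \partial_nv\ge-C\sqrt\kappa.
$$
For small $\kappa$, it follows that $\langle\xi,n\rangle\,\partial_nv\ge1/2$. The two factors cannot both be negative, because their product would then be at most $CK\sqrt\kappa$. Thus
$$
\langle\xi,n\rangle\ge1/(2L)\quad\text{on }\Omega\cap\partial\mathcal M. \tag{7}
$$

In particular, the forward flow of $\xi$ cannot exit through $\partial\mathcal M$. Its time-$t/2$ map $\Phi$ is therefore defined on $\Omega'=g^{-1}(B(y-t\nu/2,t/4))$. It is injective, it satisfies $g\circ\Phi=g+t\nu/2$, and its Jacobian determinant is at least $1-C\kappa$.

The image $\Phi(\Omega')$ misses $B(x,t/(8L))$. To see this, consider an orbit ending in that ball. Each of its points is joined to $x$ within $\Omega$ by a path of length at most $Ct$. By (7) and $|\nabla\xi|\le CH$, the distance to $\partial\mathcal M$ grows along the orbit at rate at least $1/(2L)-C\kappa\ge1/(4L)$. The endpoint is then at distance at least $t/(8L)$ from $\partial\mathcal M$, which is impossible.

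Let $\varphi_0=(t/4-|\cdot-y|)_+$ and $\varphi_1=\varphi_0(\cdot+t\nu/2)$. On $B(x,t/(8L))$ we have $\varphi_0\circ g\ge t/8$. Integrating over this ball and over $\Phi(\Omega')$ gives
$$
\int\varphi_0\circ g\ \ge\ (1-C\kappa)\int\varphi_1\circ g+ct^{d+1}.
$$
Both test functions are supported in $B(y,t)\subset\mathcal Z$. Since $y$ is good, both integrals equal $c_dt^{d+1}+O(\beta h^{d+1})$, with the same dimensional constant $c_d$. Fixing $\kappa$ small and letting $\beta\to0$ gives a contradiction. This proves (6).

*Step 3: The whole boundary approaches the sphere.* Let $T=\{x\in\partial\mathcal M:\kappa h<u(x)<2\kappa h\}$. By (6), its inward collar of width $h$ lies in $g^{-1}(Y^{2Lh})$. By (4), $T$ has area $o(h)$. Inequality (2), applied on the connected manifold $\partial\mathcal M$, yields
$$
\min\big(\operatorname{area}\{u\le\kappa h\},\ \operatorname{area}\{u\ge2\kappa h\}\big)\to0. \tag{8}
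$$

We show that the first area is bounded below. By the count in Step 1, the sphere $\partial\mathcal Z$ contains at least $ch^{1-d}$ good points that are $h$-separated. For each such point $y$, testing with $(\kappa h/2-|\cdot-y|)_+$ gives a point $x$ with $|g(x)-y|\le\kappa h/2$.

Using (5), lift the ray $s\mapsto g(x)+sy$ starting from $x$. The ray lies outside $\mathcal Z$ for $s>\kappa h/2$. The lift therefore reaches a point $x'\in\partial\mathcal M$ with $|g(x')-y|\le\kappa h$.

These points $x'$ are $h/(2L)$-separated. On the boundary discs of radius $\kappa h/(2L)$ around them, $u<2\kappa h$. Thus $\operatorname{area}\{u<2\kappa h\}\ge c$, and removing $T$ changes this by $o(h)$.

The second area in (8) must therefore tend to zero. Since $u$ is $L$-Lipschitz,
$$
\sup_{\partial\mathcal M}u\to0. \tag{9}
$$

*Step 4: Lifting a random cone.* Fix distinct interior points $a,b\in\mathcal M$ and an interior point $z\in\mathcal Z$. For small fixed $\rho$, take an embedded tube
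$$\gamma:[0,1]\times\overline B{}^{d-1}(0,\rho)\to\operatorname{int}\mathcal M$$
around a fixed arc from $a$ to $b$. Choose $\omega\in B^{d-1}(0,\rho)$ and $z'\in B(z,\rho)$ independently and uniformly. Define
$$
\Gamma(t,s)=(1-s)\,g(\gamma(t,\omega))+sz',\qquad (t,s)\in[0,1]^2.
$$

We claim that the expected area of $\Gamma^{-1}(Y^h)$ is $o(h^2)$.

- For $s\ge1/2$, condition on $(t,\omega)$. Then $\Gamma(t,s)$ has bounded density, so (4) applies.
- For $s\le1/2$, condition on $z'$ and take $t$ uniform. Then $\gamma(t,\omega)$ has bounded density on $\mathcal M$. Apply (1) to $A=(Y^h-sz')/(1-s)$ with $\delta=h$, using $|A^h|\le2^d|Y^{2h}|$.

This proves the claim. The maps $\Gamma$ are uniformly Lipschitz, so if $\Gamma$ meets $Y$, that area is at least $ch^2$. We can therefore choose $\omega,z'$ so that $\Gamma$ avoids $Y$.

Lift each segment $\Gamma(t,\cdot)$ by solving
$$
\partial_sX=Dg(X)^{-1}\big(z'-g(\gamma(t,\omega))\big),\qquad X(t,0)=\gamma(t,\omega).
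$$
By (5), the solution continues with speed at most $2K$ until it reaches $\partial\mathcal M$. If it did so at time $s$, then (9) would give $s(1-|z'|)\le1-|\Gamma(t,s)|=o(1)$. But $2Ks$ is at least the fixed distance from the tube to $\partial\mathcal M$. So all lifts stay in the interior up to $s=1$.

The endpoint $X(t,1)$ is continuous in $t$ and lies in the discrete set $g^{-1}(z')$. It is therefore constant. Adding the lengths of the lifts at $t=0$ and $t=1$ gives
$$
\operatorname{dist}\big(\gamma(0,\omega),\gamma(1,\omega)\big)\le K\sum_{t\in\{0,1\}}|g(\gamma(t,\omega))-z'|.
$$
Let $h\to0$ and then $\rho\to0$ to obtain
$$
\operatorname{dist}(a,b)\le K\big(|g_\infty(a)-z|+|g_\infty(b)-z|\big).
$$
By continuity, this holds for all $a,b\in\mathcal M$ and $z\in\mathcal Z$. Taking $z=g_\infty(b)$ shows that $g_\infty$ is injective. ∎

## C Obstructions to Exact Encoders

We prove the second assertion of Theorem 3.3. If $\mathcal E(L,H)=0$, the Arzelà–Ascoli theorem gives an exact $C^1$ encoder. It therefore suffices to show that the existence of such an encoder $g$ makes $\mathcal M$ encodable.

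*Step 1: Sheets.* Exactness gives $|g(B(x,r))|\ge|B(x,r)|$. The left side would be $o(r^d)$ if $J_g(x)=0$. So $g$ is an immersion, and $\mathcal M$ is parallelizable. The map $g$ is also onto.

Put $\theta=1/J_g$ and $\theta_0=\min\theta>0$. By change of variables,
$$
\sum_{x\in g^{-1}(y)}\theta(x)=1\quad\text{for almost every }y\in\mathcal Z. \tag{10}
$$
Near any $y$, the map consists of finitely many sheets, one for each preimage. The sheet of an interior point covers a neighborhood of $y$ in $\mathbb R^d$. The sheet of a boundary point covers one closed side of a $C^1$ hypersurface through $y$.

*Step 2: The preimage of the sphere.* Let $y\in\partial\mathcal Z$, with preimages $x_i$. Each $x_i$ is a boundary point whose sheet is tangent to the sphere from inside. All these sheets contain a small cone around the inward normal at $y$. Hence (10) gives $\sum_i\theta(x_i)=1$.

Suppose one sheet omitted points of $\mathcal Z$ arbitrarily near $y$. It would then omit sets of positive measure, on which the sum in (10) is at most $1-\theta_0+o(1)$. This is impossible, so each sheet is a full neighborhood of $y$ in $\mathcal Z$.

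It follows that $\partial_0=g^{-1}(\partial\mathcal Z)$ is a union of boundary components. It covers the sphere with some number $n\ge1$ of sheets. Let $\partial_1=\partial\mathcal M\setminus\partial_0$.

If $\partial_1$ is empty, then $g$ is a covering of the ball and hence a $C^1$ diffeomorphism. Smooth manifolds that are $C^1$ diffeomorphic are smoothly diffeomorphic [20], so $\mathcal M$ is encodable.

*Step 3: If $\partial_1$ is nonempty, then $n\ge2$.* By (10), almost every $x$ satisfies $\theta(x)=1$ or $\theta(x)\le1-\theta_0$. By continuity, every $x$ does. If $n=1$, then $\theta=1$ on $\partial_0$, and connectedness forces $\theta\equiv1$. Almost every point of $\mathcal Z$ then has exactly one preimage.

Let $y\in\Sigma:=g(\partial_1)$. A boundary sheet has Lebesgue density $1/2$ at $y$, and an interior sheet has density $1$. So there are exactly two sheets at $y$, both boundary sheets. They have disjoint interiors and cover a neighborhood of $y$, so their boundaries coincide.

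Thus $\Sigma$ is a closed embedded $C^1$ hypersurface in the open ball. Its complement $\mathcal Z\setminus\Sigma=g(\mathcal M\setminus\partial_1)$ is connected, contrary to the Jordan–Brouwer separation theorem. Hence $n\ge2$.

For $d=2$, the nonempty sets $\partial_0$ and $\partial_1$ give two boundary components. For $d\ge3$, the sphere is simply connected, so $\partial_0$ consists of $n\ge2$ spheres, and $\partial_1$ supplies a third component. ∎

## D Construction of Encoders

### D.1 Cancelling density jumps

We first prove a general proposition, which yields both the exact encoders and the cubic upper bound.

Let $N$ be a compact $d$-manifold, possibly with corners, and let $f:N\to\mathcal Z$ be a smooth immersion. The *germ* of $x\in N$ is the germ at $f(x)$ of the image of a small neighborhood of $x$. We allow only three kinds:

- a *full* germ, which is a neighborhood of $f(x)$ in $\mathcal Z$;
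- one closed side of a smooth hypersurface in the open ball, in which case $x$ is called *free*;
- one closed side of a smooth hypersurface meeting $\partial\mathcal Z$ transversally at $f(x)$, in which case $x$ is a corner.

A *seam* consists of a connected, relatively open set $O\subset\mathcal Z$ and two disjoint open subsets of $N$, called its sheets. The map $f$ must carry these sheets diffeomorphically onto the two closed sides of a nonempty smooth hypersurface that divides $O$ and is transverse to $\partial\mathcal Z$.

A point is *matched* if its germ is full or it lies in a sheet of a seam. This is an open condition. A point with a non-full germ is matched exactly when the complementary germ also occurs in $N$.

**Lemma D.1.** *If every point of $N\ne\emptyset$ is matched, then some smooth positive density $m$ on $N$ pushes forward to Lebesgue measure on $\mathcal Z$.*

*Proof.* Take a seam and a function $0\le\phi\in C_c^\infty(O)$. Put the density $(\phi\circ f)f^*dy$ on both sheets and extend it by zero. It is smooth and pushes forward to $\phi\,dy$. At a full germ, do the same with one sheet.

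By compactness, a finite sum $m_0$ of these densities is positive everywhere. Its pushforward is $\chi\,dy$, where $\chi$ is smooth. The set $\{\chi>0\}=f(N)$ is open and closed, so it is all of $\mathcal Z$. Take $m=m_0/(\chi\circ f)$. ∎

We will join immersed manifolds by handles. Suppose two free points in different components lie over a connected, relatively open set $U$. Choose an immersed arc in $U\cap\operatorname{int}\mathcal Z$ that leaves both along their outward normals. Thickening the arc and rounding its feet extends the immersion to a boundary connected sum. The only old germs that change are those of boundary points arbitrarily near the two feet.

**Proposition D.2.** *Let $N$ and $T$ be compact connected manifolds immersed as above, and let $U\subset\mathcal Z$ be connected and relatively open. Assume:*

1. *In $N\sqcup T$, every point over $\mathcal Z\setminus U$ is matched.*
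2. *The set $U$ is covered by seams $O_i$ of $T$, and the hypersurface of $O_i$ meets every component of $O_i\cap\partial\mathcal Z$.*
3. *The manifold $N$ has a free point over $U$. The boundary of $T$ has a nonempty open set of free points over $U$ that lie in none of the sheets in (2).*

*Then some boundary connected sum $N\natural T\natural\cdots\natural T$, formed at free points, has an immersion in which every point is matched.*

*Proof.* Choose distinct points $a,b\in\partial T$ as in (3). Fix one handle over $U$ from $N$ to $a$. Fix another from $b$ in one copy of $T$ to $a$ in the next. Repeating the second handle gives a chain $N_n$ with $n$ copies of $T$. The set of germs occurring in $N_n$ is the same for all $n\ge2$.

The unmatched points of $N_2$ form a compact set $S$. By (1), this set lies over $U$. For $x\in S$, choose $O_i$ containing its image $y$.

By (2) and the disc theorem, there is a compactly supported diffeomorphism $\psi$ of $O_i$ that makes the seam's hypersurface coincide near $y$ with the hypersurface bounding the germ of $x$. Indeed, apply the disc theorem to charts that flatten the two hypersurfaces, taking any needed reflection across the flattened hypersurface.

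In one copy of $T$, compose the immersion with $\psi$ on both sheets of this seam. The result is a smooth immersion, because $\psi$ has compact support. The modified sheets still form a seam. They also supply the complement of every non-full germ in a neighborhood of $x$.

Finitely many such neighborhoods cover $S$. Take $n$ large, and make the corresponding modifications in distinct copies of $T$, leaving the first copy unchanged. Every germ of $N_2$ still occurs, since the altered germs survive in the first copy.

Points in modified sheets are matched within their own seams. Every other point has a germ of $N_2$. That germ is full, or already had its complement in $N_2$, or has just received one. ∎

### D.2 Exact encoders and the cubic upper bound

*Proof of the first assertion of Theorem 3.3.* For a ball, this is Moser's theorem. Otherwise, let $D_\pm$ be the closed balls of radius $1/2$ centered at $\pm e_1/4$, and put $U=\operatorname{int}D_+\cup\operatorname{int}D_-$.

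*The manifold $T$.* Choose a small smoothly embedded ball $E_\pm\subset U$ that lies outside $\operatorname{int}D_\pm$ and shares a boundary disc with $D_\pm$. Let $O_\pm$ be the union of $\operatorname{int}D_\pm$ and a small neighborhood of the center of that disc. The sets $D_\pm\cap O_\pm$ and $E_\pm\cap O_\pm$ are the sheets of a seam.

Take the abstract disjoint union of the four balls. Join them by three handles over $U$, with feet outside these sheets. This gives an immersed ball $T$ that satisfies conditions (2) and (3) of Proposition D.2.

*The manifold $N$ for $d\ge3$.* Cap two spherical boundary components of $\mathcal M$ to obtain $\mathcal M'$, whose boundary is still nonempty. Then
$$
\mathcal M\cong\mathcal M'\,\natural\,(S^{d-1}\times[0,1])\,\natural\,(S^{d-1}\times[0,1]).
$$
In particular, $\mathcal M'$ embeds in $\mathcal M$ and is parallelizable. By Hirsch's theorem it immerses in $U$. Join it by handles over $U$ to the inner boundaries of the two shells $\mathcal Z\setminus\operatorname{int}D_\pm$. The result is an immersed manifold $N\cong\mathcal M$.

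*The manifold $N$ for $d=2$.* Cap one boundary circle to obtain an orientable surface $\mathcal M'$ with boundary, and immerse it in $U$. Let $R_\pm(\vartheta)$ be the radial functions of $D_\pm$. Choose a smooth positive function $R$ on $\mathbb R/6\pi\mathbb Z$ such that:

- $R=R_+$ near $[-\pi/2,\pi/2]$;
- $R=R_-$ near $[5\pi/2,7\pi/2]$;
- $R<\max(R_+,R_-)$ outside these two intervals.

Polar coordinates immerse the annulus $\{(r,\vartheta):R(\vartheta)\le r\le1\}$ in $\mathcal Z$. Join its inner boundary to $\mathcal M'$ over $U$. Again the result $N$ is diffeomorphic to $\mathcal M$.

*Conclusion.* In both cases, the only non-full germs over $\mathcal Z\setminus U$ lie along $\partial D_\pm$. One side is supplied by $T$ and the other by $N$. So Proposition D.2 applies.

Since $T$ is a ball, we obtain an immersion of $\mathcal M$ with every point matched. Let $m$ be the density from Lemma D.1. Precomposing with a Moser diffeomorphism that carries volume to $m$ gives an exact smooth encoder. ∎

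*Proof of the upper bound in Theorem 3.5.* Immerse $N=\mathcal M$ smoothly in the open ball, and take $U=\mathcal Z$.

Let $R_1,R_2$ be disjoint small closed balls in $\operatorname{int}\mathcal Z$, centered on $\{y_1=0\}$. Take two copies of the pair of half-balls $\mathcal Z\cap\{\pm y_1\ge0\}$. Join the four pieces by three handles, placing all feet on the $i$-th pair inside $\operatorname{int}R_i$. The resulting manifold $T$ has seams $O_i=\mathcal Z\setminus R_i$, which cover $\mathcal Z$.

Proposition D.2 and Lemma D.1 give a smooth map $f:N'\to\mathcal Z$ and a smooth positive density $m$ with $f_\#m=dy$. Here $N'$ is a boundary connected sum of $\mathcal M$ and finitely many half-balls. Its corners form a closed $(d-2)$-manifold $S$.

Near $S$, choose coordinates $(\sigma,a,b)\in S\times[0,\epsilon)^2$, and write $m=w\,d\sigma\,da\,db$. Replacing $b$ by $\int_0^b w(\sigma,a,b')\,db'$ makes $w=1$. In polar coordinates, define
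$$
\Lambda(r,\vartheta)=(\sqrt2\,r,\vartheta/2).
$$
This maps a closed half-plane onto a closed quadrant. It preserves area, is homogeneous of degree one, and is a diffeomorphism away from the origin.

Using $\mathrm{id}\times\Lambda$ as a chart straightens the corners of $N'$. Half-balls become balls, so the straightened manifold $\widehat N$ is diffeomorphic to $\mathcal M$. The density $m$ is smooth and positive on $\widehat N$. Moser's theorem gives a diffeomorphism $\Psi:\mathcal M\to\widehat N$ carrying volume to $m$.

Let $\iota:\widehat N\to N'$ be the identity map. Then $G=f\circ\iota\circ\Psi$ is an exact encoder.

To smooth it, choose a smooth function $0\le\chi\le1$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. In the coordinate expression for $\iota$, replace $\Lambda(v)$ by $\chi(|v|/\delta)\Lambda(v)$. The resulting encoder $g$ is smooth, with $\|Dg\|\le C$ and $\|\nabla^2g\|\le C/\delta$.

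It differs from $G$ by at most $C\delta$, and only on a set of volume at most $C\delta^2$. Hence $\mathsf w(g)\le C\delta^3$. Take $\delta=C/H$. ∎

### D.3 The quadratic upper bound

**Lemma D.3.** *For every $d\ge1$, there is a Lipschitz map $\Theta_d$ from a $d$-simplex to the closed unit $d$-ball that preserves normalized volume, has a derivative of bounded variation, and sends one facet into the unit sphere.*

*Proof.* For $d=1$, take an affine map. For $d\ge2$, bisect a regular simplex $\Delta^{d-1}$ into two simplices that are mirror images across a common facet.

Map one half by $\Theta_{d-1}$, after an affine identification that makes the common facet the distinguished one. Follow this with a diffeomorphism from the $(d-1)$-ball onto a hemisphere of $S^{d-1}$ that preserves normalized volume. Extend to the other half by reflection. The result is a Lipschitz map $\Xi:\Delta^{d-1}\to S^{d-1}$ that preserves normalized volume and has a derivative of bounded variation.

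On the simplex $\{(tx,t):x\in\Delta^{d-1},\ 0\le t\le1\}$, define
$$\Theta_d(tx,t)=t\,\Xi(x).$$
This map is Lipschitz, preserves normalized volume, and sends the facet $t=1$ into the sphere. Its derivative is a bounded function of $x$ alone, of bounded variation in $x$. Its total variation on the simplex is at most $C\int_0^1t^{d-2}dt<\infty$. ∎

*Proof of the upper bound in Theorem 3.4.* Take the barycentric subdivision of a smooth triangulation of $\mathcal M$. Label each vertex by the dimension of the face whose barycenter it is. The labels define a simplicial map $\mathcal M\to\Delta^d$ that is a diffeomorphism on every top-dimensional simplex.

The pushforward of volume under this map is a finite sum of smooth positive densities on $\Delta^d$. Make it uniform by Moser's theorem with corners, and then apply $\Theta_d$. This gives an exact Lipschitz encoder $G$ whose derivative has bounded variation.

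In finitely many charts, convolve $G$ with an even, nonnegative mollifier of radius $\delta$. In boundary charts, first extend $G$ by reflection. Combine the results with a fixed partition of unity.

The resulting map $g$ takes values in $\mathcal Z$ by convexity. It satisfies $\|Dg\|\le C$ and $\|\nabla^2g\|\le C/\delta$. In each chart, bounded variation of $DG$ gives
$$
\|G(\cdot+v)+G(\cdot-v)-2G\|_{L^1}\le C|v|^2.
$$
Since the mollifier is even, $\mathsf w(g)\le\|g-G\|_{L^1}\le C\delta^2$. Take $\delta=C/H$. ∎
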